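# The Cost of Checking the Mixing Assumption for MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for average-reward Markov decision processes (MDPs) take as input a bound on $t_{\rm mix}$, the largest mixing time of a stationary policy. We determine what it costs to obtain such a bound. With a generative model, $S$ states and $A\ge2$ actions per state, $\widetilde O(S^2A\,t_{\rm mix})$ samples suffice to estimate $t_{\rm mix}$ within a factor of 6. For $t\ge C\log^4S$, even distinguishing $t_{\rm mix}\le t$ from $t_{\rm mix}=\infty$ requires $\Omega(S^2At/\log^3S)$ samples. At constant accuracy, checking the assumption therefore costs about $S$ times more than solving the MDP. For a known model, distinguishing $t_{\rm mix}\le2$ from $t_{\rm mix}=\infty$ is NP-hard, whereas the problem is polynomial if 2 is replaced by 1. Finally, suppose that all policies are irreducible and that their stationary distributions agree within a factor $\tau$. Then any one policy determines the worst-case bias span within a factor $O(\tau\log^2(1/\nu_{\min}))$, where $\nu_{\min}$ is its smallest stationary probability. Approximation within a factor smaller than $\tau/8$ is NP-hard.

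## 1 INTRODUCTION

Consider a finite MDP with $S\ge2$ states and $A_{\rm tot}$ state-action pairs. A stationary, possibly randomized, policy $\pi$ induces a transition matrix $P^\pi$. For a stochastic matrix $P$ with a unique stationary distribution $\nu$, let

$$t_{\rm mix}(P)=\min\Big\{t\ge1:\ \max_s\|P^t(s,\cdot)-\nu\|_1\le\tfrac12\Big\}.$$

Set $t_{\rm mix}(P)=\infty$ if $\nu$ is not unique or no such $t$ exists. The *mixing assumption* says that

$$t_{\rm mix}=\sup_\pi t_{\rm mix}(P^\pi)<\infty .$$

This assumption underlies the primal-dual methods of Wang (2017), Jin and Sidford (2020), and Tiapkin and Gasnikov (2022). They use a *generative model*, which returns an independent next state for any requested state-action pair. In that model, finding an $\varepsilon$-optimal policy takes $\widetilde\Theta(A_{\rm tot}t_{\rm mix}/\varepsilon^2)$ samples (Jin and Sidford, 2021; Wang et al., 2024).

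These methods need a bound on $t_{\rm mix}$ in advance. Tiapkin and Gasnikov met this obstacle in their experiments. They observed that the maximization over policies looks very hard, and used an estimate from 1000 random policies instead.

Earlier work approaches the obstacle from two directions.

**A single chain.** Batu et al. (2013) test a gap version of mixing in $t$ steps with $\widetilde O(S^{5/3}t)$ simulated transitions. Hsu et al. (2019) and Wolfer and Kontorovich (2019) estimate mixing parameters from one trajectory, at a cost that depends on the smallest stationary probability. Judd and Esposito (2026) give lower bounds for estimating an averaged mixing time. None of these problems involves a maximum over policies.

**Parameters of an MDP.** Tsitsiklis (2007) proved that it is NP-hard to decide whether every policy has a single recurrent class. This is the closest earlier result. It does not address a constant bound on the mixing time, or sample complexity. The diameter can be estimated from samples (Tarbouriech et al., 2021), while the optimal bias span cannot be estimated with a uniformly bounded number of them (Tuynman et al., 2024). Zurek and Chen (2025) find near-optimal policies without prior knowledge of such parameters. Their method does not tell us whether the mixing assumption holds.

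This leaves a basic question: *how many samples, and how much computation, does it take to verify that an MDP mixes?*

**Our contribution.**

- We determine the sample complexity up to logarithmic factors. With $A\ge2$ actions per state and $t\ge C\log^4S$, distinguishing $t_{\rm mix}\le t$ from $t_{\rm mix}=\infty$ takes $\widetilde\Theta(S^2At)$ samples. The same number gives a constant-factor estimate (Theorems 1 and 2).
- The extra factor $S$ is caused by control. For one fixed policy, $\widetilde O(S\,t_{\rm mix}(P^\pi))$ samples give an estimate within a polylogarithmic factor (Theorem 3).
- For a known model, distinguishing $t_{\rm mix}\le2$ from $t_{\rm mix}=\infty$ is NP-hard, with a constant number of actions per state. The threshold 2 is sharp (Theorem 4).
- For MDPs whose policies are all irreducible, we determine up to logarithmic factors how well the worst-case bias span can be approximated in polynomial time, assuming P $\ne$ NP. Evaluating one arbitrary policy already attains this ratio (Theorems 4 and 5).

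**Paper organization.** Section 2 treats sample complexity and Section 3 treats computational complexity. Section 4 lists open questions. All proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\operatorname{sp}(f)=\max f-\min f$ and ${\rm TV}(p,q)=\frac12\|p-q\|_1$. Inequalities between vectors are coordinatewise. A nonempty set of states is *closed* for $P$ if the chain cannot leave it. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

## 2 SAMPLE COMPLEXITY

We first collect the properties of mixing that we use. We then give an estimator, a nearly matching lower bound, and a comparison with the uncontrolled case.

### 2.1 Preliminaries

The Dobrushin coefficient of a stochastic matrix is

$$\delta(P)=\max_{s,s'}{\rm TV}\big(P(s,\cdot),P(s',\cdot)\big)=\max_{f\in[0,1]^S}\operatorname{sp}(Pf).$$

It is submultiplicative, and every row of $P$ is within total variation $\delta(P)$ of any stationary distribution (Levin and Peres, 2017, Chapter 4). Consequently,

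$$t\ge j\,t_{\rm mix}(P)\ \Rightarrow\ \delta(P^t)\le2^{-j},\qquad\quad \delta(P^t)\le\tfrac14\ \Rightarrow\ t_{\rm mix}(P)\le t. \tag{1}$$

We also use the *worst-case bias span*

$$\kappa(P)=\sup\{\operatorname{sp}(h):\operatorname{sp}((I-P)h)\le1\},\qquad \kappa=\sup_\pi\kappa(P^\pi).$$

If $P$ has one recurrent class, $\kappa(P)$ is the largest span of a bias vector over rewards in $[0,1]$. The matrix $Z=(I-P+\mathbf 1\nu^\top)^{-1}$ then satisfies $\kappa(P)\le\|Z\|_\infty\le1+2\kappa(P)$. Mixing enters the analyses of Jin and Sidford (2020) and Tiapkin and Gasnikov (2022) through this norm.

For $\rho\in[0,1]$, the *$\rho$-restart* of an MDP replaces each transition distribution $p$ by $(1-\rho)p+\rho\mathbf 1/S$. We denote the resulting matrices by $P_\rho$.

**Lemma 1.** *For every stochastic matrix $P$:*

*(a) $\kappa(P)\le2t_{\rm mix}(P)$;*

*(b) $\delta(P_\rho^t)\le\delta(P^t)$ for all $t$;*

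*(c) if $P$ has two disjoint closed sets, then $\kappa(P_\rho)\ge1/\rho$, where $1/0=\infty$.*

### 2.2 Upper Bound

The estimator learns every transition distribution in relative entropy and then checks all policies in the empirical model. Fix a failure probability $\sigma\in(0,1)$ and put $\sigma_j=\sigma/(4(j+1)^2)$.

> **Algorithm 1: Mixing time of an MDP**
>
> For $j=0,1,2,\dots$:
> 1. Set $T=2^j$ and $n=\lceil1024\,T\,(S+\ln(A_{\rm tot}/\sigma_j))\rceil$.
> 2. Draw $n$ samples from each state-action pair and form the empirical model $\widehat P$.
> 3. If $\delta((\widehat P^\pi)^T)\le3/16$ for every policy $\pi$, return $\widehat t=T$.

**Theorem 1.** *On every MDP, the following holds with probability at least $1-\sigma$. If $t_{\rm mix}=\infty$, Algorithm 1 never returns. Otherwise it returns $\widehat t\in[t_{\rm mix},6t_{\rm mix}]$ after*

$$O\Big(A_{\rm tot}\,t_{\rm mix}\big[S+\log(A_{\rm tot}/\sigma)+\log\log(16t_{\rm mix})\big]\Big)$$

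*samples.*

*Remark 1.* Step 3 is a sentence in the first-order theory of the reals, so it is decidable. We do not claim that it is efficient; see Theorem 4.

### 2.3 Lower Bound

Algorithm 1 pays for learning the entire model. Our main statistical result shows that this cost cannot be avoided, even if we are content with an arbitrarily loose bound.

**Theorem 2.** *There are absolute constants $c,C,S_0>0$ with the following property. Let $S\ge S_0$, $A\ge2$ and $t\ge C\log^4S$. Consider a randomized, adaptive procedure for MDPs with $S$ states and $A$ actions per state. Suppose that it accepts with probability at least $3/4$ when $t_{\rm mix}\le t$, and with probability at most $1/4$ when $t_{\rm mix}=\infty$. Then, on some MDP with $t_{\rm mix}\le t$, its expected number of samples is at least*

$$c\,\frac{S^2A\,t}{\log^3S}.$$

*For every $K>2t$, the same bound holds if all transition probabilities are promised to be positive and the alternative $t_{\rm mix}=\infty$ is replaced by $\kappa\ge K$.*

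*Remark 2.* Run Algorithm 1 with $\sigma=1/4$, accept if it returns, and reject once $T>6t$. This is a procedure of the above kind. Thus Theorems 1 and 2 agree up to logarithmic factors.

*Remark 3.* Theorem 2 applies to every valid upper confidence bound for $t_{\rm mix}$ that is finite with probability at least $3/4$ on mixing MDPs: accept whenever the bound is finite. For $\varepsilon\gg S^{-1/2}$, ignoring logarithms, obtaining any such bound costs more than finding an $\varepsilon$-optimal policy.

The proof combines two known ideas. One is a pair of hubs competing for shared states, in the style of Tsitsiklis (2007). The other is moment matching, as in support-size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019). In our construction, the controller can turn statistically invisible zeros of a single transition distribution into a second recurrent class.

### 2.4 A Single Policy

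Fix a policy with transition matrix $P$, and put $r=\lceil\log_2(2S/\sigma)\rceil$.

> **Algorithm 2: Mixing time of one policy**
>
> For $j=0,1,2,\dots$:
> 1. Set $T=2^j$ and $n=\lceil2048\,r^2\ln(2Sr/\sigma_j)\rceil$.
> 2. Build matrices $\widehat Q_1,\dots,\widehat Q_r$. Row $s$ of each is the empirical distribution of the endpoints of $n$ fresh, independent trajectories of length $T$ from $s$.
> 3. If $\delta(\widehat Q_1\cdots\widehat Q_r)\le1/8$, return $\widehat t=rT$.

**Theorem 3.** *For every $P$, the following holds with probability at least $1-\sigma$. If $t_{\rm mix}(P)=\infty$, Algorithm 2 never returns. Otherwise it uses $\widetilde O(S\,t_{\rm mix}(P))$ samples and returns*

$$t_{\rm mix}(P)\le\widehat t\le2r\lceil\log_2(64r)\rceil\,t_{\rm mix}(P).$$

*Remark 4.* Neither reversibility nor a lower bound on stationary probabilities is needed. By Theorem 2, a second action per state changes the dependence on $S$ from linear to quadratic.

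## 3 COMPUTATIONAL COMPLEXITY

In this section the transition probabilities are given as rational numbers. When every policy is irreducible, define

$$\tau=\max_{\pi,\pi',s}\frac{\nu^\pi(s)}{\nu^{\pi'}(s)},$$

where $\nu^\pi$ is the stationary distribution of $P^\pi$. The ergodicity assumption of Wang (2017) bounds this ratio.

### 3.1 Hardness

**Theorem 4.** *There is an absolute constant $A_0$ such that the following problems are NP-hard for MDPs with at most $A_0$ actions per state.*

*(a) Distinguish $t_{\rm mix}\le2$ from $t_{\rm mix}=\infty$.*

*(b) For any integer $K\ge5$, either fixed or given in binary, distinguish $t_{\rm mix}\le2$ from $\kappa\ge K$. This remains hard when all transition probabilities are positive and*

$$\frac1{KS}\le\nu^\pi(s)\le\frac2S\qquad\text{for all }\pi,s.$$

*Remark 5.* The threshold 2 is sharp. By (1),

$$t_{\rm mix}=1\ \Rightarrow\ \max_\pi\delta(P^\pi)\le\tfrac12\ \Rightarrow\ t_{\rm mix}\le2 .$$

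The middle condition can be checked in polynomial time by comparing the transition distributions of all pairs of actions at distinct states.

*Remark 6.* The reduction sends unsatisfiable instances to MDPs with $t_{\rm mix}\le2$. Hence, unless NP $=$ coNP, no sound system of polynomial-size, efficiently checkable certificates of mixing covers all MDPs that mix in two steps.

The reduction uses the multi-prover form of Label Cover and the hypercube partitions of Feige (1998). Its analysis decodes labels from Fourier coefficients, in the manner of Håstad (2001).

### 3.2 Approximation by One Policy

The instances in Theorem 4(b) have $\tau\le2K$, and either $\kappa\le4$ or $\kappa\ge K$. So approximating $\kappa$ within a factor smaller than $\tau/8$ is NP-hard. The next theorem nearly attains this ratio without any search over policies.

**Theorem 5.** *Suppose that every policy is irreducible. Let $\pi_0$ be any policy, and put $L=\lceil\log_2(1/\min_s\nu^{\pi_0}(s))\rceil$. Then*

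$$\kappa(P^{\pi_0})\le\kappa\le256\,\tau L^2\,\kappa(P^{\pi_0}).$$

*Remark 7.* Both bounds are computable in polynomial time. Indeed, $\kappa(P)=\frac12\max_{s,s'}\|Z(s,\cdot)-Z(s',\cdot)\|_1$, and $\tau$ is obtained from $2S$ linear programs over stationary state-action distributions. On the instances of Theorem 4(b) we have $L=O(\log(KS))$, so the two theorems match up to logarithmic factors.

*Remark 8.* For the purpose of bounding bias vectors, Theorem 5 justifies sampling policies when $\tau$ is moderate, and one policy is enough. When $\tau$ is large, Theorem 4 rules out a substantially better polynomial-time method in the worst case, unless P $=$ NP.

*Remark 9.* One cannot replace $\kappa$ by $t_{\rm mix}$ in Theorem 5. Take two states, each of which can either move to the other state or jump uniformly. Then $\tau=2$, one policy mixes in one step, and another is periodic.

## 4 CONCLUSION

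For $t\ge C\log^4S$, certifying that an MDP mixes costs $\widetilde\Theta(S^2At)$ samples, whether we want a constant-factor estimate or just some finite bound. With a known model the problem is NP-hard already at mixing time 2. For irreducible MDPs, the approximability of the worst-case bias span is governed by how much control can change the stationary distribution.

Three questions remain. What is the exact logarithmic factor in Theorem 2? What is the sample complexity when $t$ is a constant, a range that Theorem 2 does not cover? Can a polynomial-time algorithm remove the factor $L^2$ in Theorem 5?

## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10).

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3).

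Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, 60(1).

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4).

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48(4).

Hsu, D., Kontorovich, A., Levin, D. A., Peres, Y., Szepesvári, C., and Wolfer, G. (2019). Mixing time estimation in reversible Markov chains from a single sample path. *Annals of Applied Probability*, 29(4).

Jin, Y. and Sidford, A. (2020). Efficiently solving MDPs with stochastic mirror descent. *ICML*.

Jin, Y. and Sidford, A. (2021). Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*.

Judd, N. A. and Esposito, A. R. (2026). On the impossibility of estimating the average mixing time. arXiv:2610.10860.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, second edition. AMS.

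Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3).

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27(3).

Tarbouriech, J., Pirotta, M., Valko, M., and Lazaric, A. (2021). A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*.

Tiapkin, D. and Gasnikov, A. (2022). Primal-dual stochastic mirror descent for MDPs. *AISTATS*. arXiv:2103.00299.

Tsitsiklis, J. N. (2007). NP-hardness of checking the unichain condition in average cost MDPs. *Operations Research Letters*, 35(3).

Tuynman, A., Degenne, R., and Kaufmann, E. (2024). Finding good policies in average-reward Markov decision processes without prior knowledge. *NeurIPS*.

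Wang, M. (2017). Primal-dual π learning: sample complexity and sublinear run time for ergodic Markov decision problems. arXiv:1710.06100.

Wang, S., Blanchet, J., and Glynn, P. (2024). Optimal sample complexity for average reward Markov decision processes. *ICLR*. arXiv:2310.08833.

Wolfer, G. and Kontorovich, A. (2019). Estimating the mixing time of ergodic Markov chains. *COLT*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2).

Zurek, M. and Chen, Y. (2025). Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. *COLT*.

## A MISSING PROOFS

### A.1 Proof of Lemma 1

(a) Let $t=t_{\rm mix}(P)<\infty$. We have $h=P^th+\sum_{i<t}P^i(I-P)h$. By (1),

$$\operatorname{sp}(h)\le\tfrac12\operatorname{sp}(h)+t\operatorname{sp}((I-P)h).$$

(b) The vector $P_\rho^tf$ differs from $(1-\rho)^tP^tf$ by a constant vector.

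(c) Let $h(s)$ be the probability under $P$ of ever visiting the first closed set from $s$. Then $Ph=h$ and $\operatorname{sp}(h)=1$. Hence $\operatorname{sp}((I-P_\rho)h)=\rho$. $\square$

### A.2 Proof of Theorem 1

We use the following inequality of Agrawal (2020). If $\widehat p$ is the empirical distribution of $n$ independent draws from a distribution $p$ on $S$ points, then

$$\mathbb E\,e^{\lambda\,{\rm KL}(\widehat p\|p)}\le(1-\lambda/n)^{-(S-1)},\qquad0\le\lambda<n.$$

Taking $\lambda=n/2$ gives $\Pr[{\rm KL}(\widehat p\|p)>\eta]\le2^Se^{-n\eta/2}$. At stage $j$, with probability at least $1-\sigma_j$, every empirical transition distribution therefore has divergence at most $1/(512T)$ from the true one. Since $\sum_j\sigma_j\le\sigma/2$, we may assume this at every stage.

Fix a stage, a policy and an initial state. By the chain rule, the divergence between the laws of the $T$-step state-action trajectories in the two models is at most $1/512$. By Pinsker's inequality, their total variation distance is at most $1/32$. Thus, simultaneously for all $\pi$,

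$$\big|\delta((\widehat P^\pi)^T)-\delta((P^\pi)^T)\big|\le\tfrac1{16}.$$

If the algorithm returns $T$, then $\delta((P^\pi)^T)\le1/4$ for all $\pi$, and (1) gives $t_{\rm mix}\le T$.

If $T\ge3t_{\rm mix}$, then $\delta((P^\pi)^T)\le1/8$ for all $\pi$, so the algorithm returns. The first power of two that is at least $3t_{\rm mix}$ is smaller than $6t_{\rm mix}$. Summing the sample sizes up to that stage gives the bound. $\square$

### A.3 Proof of Theorem 2

We start with two families of distributions that cannot be distinguished from few samples. For $k\ge2$ and an angle $\omega$, define

$$\alpha_\omega(l)=\frac{1-\cos(2\pi l/k+\omega)}{k},\qquad l\in[k].$$

This is a probability distribution. Let

$$\Omega_0=\{2\pi i/k:i\in[k]\},\qquad\Omega_1=\Omega_0+\pi/k .$$

**Lemma 2.** *If $\omega\in\Omega_0$, then $\alpha_\omega$ has exactly one zero. If $\omega\in\Omega_1$, then $\alpha_\omega\ge2/k^3$. Moreover, draw $\omega$ uniformly from $\Omega_0$ or from $\Omega_1$, and then draw $d<k$ independent samples from $\alpha_\omega$. The joint law of the samples is the same in both cases.*

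*Proof.* The first claim is immediate. The second follows from $1-\cos(\pi/k)\ge2/k^2$.

For the third, the probability of a sequence $l_1,\dots,l_d$ given $\omega$ is $\prod_i\alpha_\omega(l_i)$. This is a trigonometric polynomial in $\omega$ of degree at most $d<k$. Its average over any $k$ equally spaced angles equals its constant term. $\square$

**Construction.** Put

$$k=\lceil\log_2S\rceil,\quad b=\Big\lfloor\frac S{4k}\Big\rfloor,\quad m=\Big\lfloor\frac S4\Big\rfloor,\quad D=\Big\lfloor\frac t{C_1k^3}\Big\rfloor,\quad C_1=10\cdot2^{22}.$$

For sufficiently large $C$ and $S_0$ we have $b\ge1$ and $D\ge k+1$.

The MDP has two *hubs* $y,z$, a set of $m$ *sources*, and $bk$ *cells* $(j,l)\in[b]\times[k]$. We call $j$ the *block* of the cell. Under every action, a hub or a source stays in place with probability $1-1/D$ and moves otherwise. All other states move at every step. The moves are as follows.

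1. Hub $z$ moves to the root of a binary tree of depth at most $k$ whose leaves are the sources.
2. Source $i$, under action $a\in[A]$, moves to cell $(j,l)$ with probability $\alpha_{\omega(i,a,j)}(l)/b$. The angles $\omega(i,a,j)$ are the unknown parameters.
3. Hub $y$ picks $j\in[b]$ uniformly. It moves to the root of a binary tree of depth at most $k$ whose leaves are the cells of block $j$.
4. At an inner node of a tree, two actions select the two children.
5. At a cell, two actions lead to $y$ and to $z$, respectively.

This uses $2+(2m-1)+b(2k-1)\le S$ states. Any remaining states move to $y$. We duplicate actions so that every state has exactly $A$ of them.

**Lemma 3.** *If some pair $(i,a)$ has $\omega(i,a,j)\in\Omega_0$ for all $j$, then some deterministic policy has two disjoint closed sets.*

*Proof.* In each block, mark the cell that has probability zero under $(i,a)$. Steer each block tree to its marked cell, and send marked cells to $y$. Steer the source tree to $i$, use action $a$ there, and send unmarked cells to $z$. The sets of states reachable from $y$ and from $z$ are then disjoint. $\square$

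**Lemma 4.** *If all angles belong to $\Omega_1$, then $\delta((P^\pi)^{C_1k^3D})\le1/4$ for every policy $\pi$. In particular, $t_{\rm mix}\le t$.*

*Proof.* Let $\theta(j,l)$ be the probability that $\pi$ sends cell $(j,l)$ to $y$, and put

$$\bar\theta=\frac1b\sum_j\max_l\theta(j,l).$$

After the chain leaves $z$, the next hub it visits is $y$ with probability at least $2\bar\theta/k^3$, by Lemma 2. After it leaves $y$, the next hub is $z$ with probability at least $1-\bar\theta$. One of these numbers is at least $k^{-3}$. So there is a hub $w$ that follows the other hub with probability at least $k^{-3}$.

From any initial state, with probability at least $k^{-3}$, the sequence of moves therefore reaches $w$ as its first or second hub. Condition on such a sequence. Holding probabilities do not depend on actions, so each stay at a hub or source still has mean length $D$.

A stretch without hubs contains at most $k$ inner nodes, one source and one cell. Its mean duration is at most $k+D+1\le2D$. Before reaching $w$, the chain goes through at most two such stretches and one stay at the other hub. The conditional mean time to reach $w$ is thus at most $5D$.

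By Markov's inequality, $w$ is reached by time $10D$ with conditional probability at least $1/2$. The chain then remains there until time $10D$ with probability at least $(1-1/D)^{10D}\ge4^{-10}$. Hence

$$(P^\pi)^{10D}(s,w)\ge2^{-21}k^{-3}\qquad\text{for all }s.$$

It follows that $\delta((P^\pi)^{10D})\le1-2^{-21}k^{-3}$. Raising this bound to the power $2^{22}k^3$ gives at most $e^{-2}<1/4$. $\square$

*Proof of Theorem 2.* Under $\mathbb P_1$, draw all angles independently and uniformly from $\Omega_1$, and then run the procedure. For a source-action pair $e=(i,a)$, define $\mathbb P_e$ in the same way, except that the angles of $e$ are drawn from $\Omega_0$. Lemmas 3 and 4 give

$$\mathbb P_1(\text{accept})\ge\tfrac34,\qquad\mathbb P_e(\text{accept})\le\tfrac14 .$$

Generate in advance an infinite tape of answers for each state-action pair. Under either law the tapes are independent. All tapes other than that of $e$ have the same distribution under both laws.

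Put $n=\lfloor bkD/12\rfloor$ and consider the first $n$ entries of the tape of $e$. Their *pattern* records which entries are stays and, for each other entry, the block that it hits. The law of the pattern does not depend on the angles. The probability that some block is hit at least $k$ times is at most

$$b\binom nk(bD)^{-k}\le b\Big(\frac{3n}{kbD}\Big)^k\le b\,4^{-k}\le\frac14 .$$

Given any other pattern, the cells observed in different blocks are independent. By Lemma 2, they have the same law under $\mathbb P_1$ and $\mathbb P_e$. So the two laws of the first $n$ entries are within total variation $1/4$.

Let $N_e$ be the number of queries to $e$. The event $\{\text{accept},\,N_e\le n\}$ is determined by these $n$ entries, the other tapes, and the internal randomness of the procedure. Therefore

$$\mathbb P_1(\text{accept},\,N_e\le n)\le\mathbb P_e(\text{accept})+\tfrac14\le\tfrac12,$$

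and so $\mathbb P_1(N_e>n)\ge1/4$. Summing over the $mA$ pairs,

$$\mathbb E_1\sum_eN_e\ge\frac{mAn}4\ge c\,\frac{S^2At}{\log^3S}.$$

Some MDP in the support of $\mathbb P_1$ has at least this expected cost.

For the last assertion, replace every instance by its $(1/K)$-restart. By Lemma 1, the two families now have $t_{\rm mix}\le t$ and $\kappa\ge K$, respectively. The new tapes arise from the old ones by independently replacing each entry, with probability $1/K$, by a uniform state. This does not increase total variation, so the same argument applies. $\square$

### A.4 Proof of Theorem 3

Fix a stage $j$ and put $Q=P^T$.

**The returned value is an upper bound.** Choose a deterministic $f\in[0,1]^S$ with $\operatorname{sp}(Q^rf)=\delta(Q^r)$. Then

$$\widehat Q_1\cdots\widehat Q_rf-Q^rf=\sum_{i=1}^r\widehat Q_1\cdots\widehat Q_{i-1}(\widehat Q_i-Q)Q^{r-i}f .$$

The vectors $Q^{r-i}f\in[0,1]^S$ are deterministic. By Hoeffding's inequality,

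$$\|(\widehat Q_i-Q)Q^{r-i}f\|_\infty\le\frac1{16r}\qquad\text{for all }i,$$

except with probability $2Sr\,e^{-n/(128r^2)}\le\sigma_j$. On this event,

$$\delta(Q^r)\le\delta(\widehat Q_1\cdots\widehat Q_r)+\tfrac18 .$$

If the algorithm returns, then $\delta(P^{rT})\le1/4$ and $t_{\rm mix}(P)\le rT$. The total failure probability over all stages is at most $\sigma/2$.

**The algorithm returns in time.** Suppose that $t_{\rm mix}(P)<\infty$, and consider the first stage with $T\ge\lceil\log_2(64r)\rceil\,t_{\rm mix}(P)$. By (1), every row of $Q$ is within total variation $1/(64r)$ of $\nu$.

Independently couple each sampled endpoint to a sample from $\nu$, so that the two differ with probability at most $1/(64r)$. Let $W_1,\dots,W_r$ be the empirical matrices of the coupled samples. By Hoeffding's inequality, the fraction of mismatches in every row is at most $1/(32r)$, except with probability $Sr\,e^{-n/(2048r^2)}\le\sigma/8$. On this event, corresponding rows of the two products are within total variation $1/32$. Hence

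$$\delta(\widehat Q_1\cdots\widehat Q_r)\le\delta(W_1\cdots W_r)+\tfrac1{16}.$$

The rows of all the $W_i$ are independent empirical distributions of $n$ samples from $\nu$. For a fixed row vector $\mu$ with zero sum, this gives

$$\mathbb E\|\mu W_i\|_2^2=\frac{1-\|\nu\|_2^2}{n}\,\|\mu\|_2^2\le\frac{\|\mu\|_2^2}n .$$

Multiplication by $W_i$ preserves zero sums. Apply this inequality $r$ times to the difference of two point masses, use $\|\cdot\|_1^2\le S\|\cdot\|_2^2$, and sum over pairs of states. We obtain

$$\mathbb E\,\delta(W_1\cdots W_r)^2\le S^3n^{-r}.$$

Since $n\ge2^{11}$ and $2^r\ge2S/\sigma$, Markov's inequality gives

$$\Pr\big[\delta(W_1\cdots W_r)>\tfrac1{16}\big]\le256\,S^3\Big(\frac\sigma{2S}\Big)^{11}\le\frac\sigma8 .$$

The algorithm thus returns by this stage, except with probability $\sigma/4$. At this stage $T\le2\lceil\log_2(64r)\rceil\,t_{\rm mix}(P)$. Each stage uses $SnrT$ samples, and summing over stages gives $\widetilde O(S\,t_{\rm mix}(P))$. $\square$

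### A.5 Proof of Theorem 4

A Label Cover instance consists of a biregular bipartite graph $(U,V,E)$ and maps $\phi_e:[R]\to[R]$ for $e\in E$. A labeling $\ell:U\cup V\to[R]$ satisfies an edge $e=(u,v)$ if $\phi_e(\ell(u))=\ell(v)$.

We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For every $\zeta>0$ there is a constant $R$ for which it is NP-hard to distinguish two cases: some labeling satisfies every edge, or every labeling satisfies at most a fraction $\zeta$ of the edges.

Fix $k=32$, $\beta=1/32$ and $\zeta=32^{-7}$.

**Construction.** A *challenge* is a tuple $c=(e_1,\dots,e_k)$ of edges $e_j=(u_j,v)$ with a common endpoint in $V$. Repetitions are allowed. Let $\mathcal C$ be the set of challenges. In a uniform challenge, $v$ is uniform and the $e_j$ are independent uniform edges at $v$. In particular, each $u_j$ is uniform on $U$.

The state space is $U\times\{\pm1\}^R\times\mathcal C$, which has polynomial size. At a state $(u,x,c)$, every action draws $j\in[k]$ and $c'\in\mathcal C$ uniformly and independently, and moves to $(u_j,x',c')$. The actions differ only in how they draw $x'$, which is independent of $c'$.

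- The *idle* action draws $x'$ uniformly.
- An *active* action consists of a sign $\epsilon\in\{\pm1\}$ and labels $i_1,\dots,i_k$ that are *consistent*, meaning that $\phi_{e_1}(i_1)=\dots=\phi_{e_k}(i_k)$. It draws $x'$ uniformly subject to $x'_{i_j}=\epsilon$.

There are at most $A_0=1+2R^k$ actions per state.

**Lemma 5.** *If some labeling $\ell$ satisfies all edges, then some deterministic policy has two disjoint closed sets.*

*Proof.* At $(u,x,c)$, choose $i_j=\ell(u_j)$ and $\epsilon=x_{\ell(u)}$. These labels are consistent. The sign $x_{\ell(u)}$ is preserved by every transition, and it takes both values on the state space. $\square$

**Lemma 6.** *If every labeling satisfies at most a fraction $\zeta$ of the edges, then $\delta((P^\pi)^2)\le3/16$ for every policy $\pi$.*

*Proof.* Fix a function $f$ from the states to $[0,1]$. With uniform expectations, define

$$F_u(x)=\mathbb E_cf(u,x,c),\qquad\bar F_u=\mathbb E_xF_u(x),\qquad\widehat F_u(i)=\mathbb E_x[F_u(x)x_i].$$

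At a state with challenge $c$, the expected next value of $f$ under the idle action is $M(c)=\frac1k\sum_j\bar F_{u_j}$. Under an active action it is

$$M(c)+\frac\epsilon k\sum_j\widehat F_{u_j}(i_j).$$

Let $B(c)\in[0,1]$ be the maximum of $\frac1k\sum_j|\widehat F_{u_j}(i_j)|$ over consistent labels, with $B(c)=0$ if there are none. For every policy,

$$|(P^\pi f)(u,x,c)-M(c)|\le B(c).$$

After any transition the challenge is uniform. Every coordinate of $(P^\pi)^2f$ is therefore within $\mathbb E_cB(c)$ of $\mathbb E_cM(c)$, and

$$\operatorname{sp}((P^\pi)^2f)\le2\,\mathbb E_cB(c). \tag{2}$$

Define lists $\Lambda_u=\{i:|\widehat F_u(i)|\ge\beta\}$. Bessel's inequality gives $|\Lambda_u|\le\beta^{-2}$. Let $p$ be the probability, over a uniform challenge, that $\phi_{e_1}(\Lambda_{u_1})$ and $\phi_{e_2}(\Lambda_{u_2})$ intersect.

Consider the following random labeling. Each $u$ takes a uniform label from $\Lambda_u$. Each $v$ independently picks a uniform incident edge $e'=(u',v)$ and a fresh uniform label $i'\in\Lambda_{u'}$, and takes the label $\phi_{e'}(i')$. Use an arbitrary label whenever a list is empty. This labeling satisfies a uniform edge with probability at least $p\beta^4$. Hence $p\le\zeta\beta^{-4}$.

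By a union bound, the $k$ sets $\phi_{e_j}(\Lambda_{u_j})$ are pairwise disjoint except with probability $k^2\zeta\beta^{-4}=1/32$. When they are disjoint, consistent labels satisfy $i_j\in\Lambda_{u_j}$ for at most one $j$. In that case $B(c)\le\beta+1/k=2/32$. Thus $\mathbb E_cB(c)\le3/32$, and (2) proves the lemma. $\square$

*Proof of Theorem 4.* Part (a) follows from Lemmas 5 and 6 and from (1).

For part (b), take the $(1/K)$-restart. By Lemma 1, the two cases have $\kappa\ge K$ and $t_{\rm mix}\le2$. All transition probabilities, and hence all stationary probabilities, are at least $1/(KS)$.

It remains to bound the stationary probabilities from above. Under a stationary distribution the challenge is uniform, because it is uniform after every transition. Before the restart is added, any action at a state with challenge $c$ leads to $(u',x',c')$ with probability at most

$$\frac{|\{j:u_j=u'\}|}k\cdot\frac2{2^R}\cdot\frac1{|\mathcal C|}.$$

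The average of this bound over a uniform $c$ is $2/S$. A restart assigns probability $1/S$ to every state. Therefore $\nu^\pi\le2/S$. $\square$

### A.6 Proof of Theorem 5

The lower bound is immediate. For the upper bound, write $P_0=P^{\pi_0}$, $\nu=\nu^{\pi_0}$ and $\kappa_0=\kappa(P_0)$, and put $T=4(L+1)\kappa_0$.

The idea is that a controller can use a fast policy to enter a set and a slow policy to remain there. If their time scales are very different, it can change the stationary mass of the set by a large factor.

**Lemma 7.** *If $\min u=0$ and $(I-P_0)u\ge-g\mathbf 1$ for some $g\ge0$, then $\langle\nu,u\rangle\le2Tg$.*

*Proof.* Let $\theta=4\kappa_0$ and

$$G=(I+\theta(I-P_0))^{-1}=\frac1{1+\theta}\sum_{i\ge0}\Big(\frac\theta{1+\theta}\Big)^iP_0^i .$$

This is a stochastic matrix with stationary distribution $\nu$. Since $\theta(I-P_0)Gf=f-Gf$, we have

$$\operatorname{sp}(Gf)\le\frac{\kappa_0}\theta\operatorname{sp}(f-Gf)\le\frac12\operatorname{sp}(f).$$

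Thus $\delta(G)\le1/2$, and

$$G^{L+1}(s,s')\ge\nu(s')-2^{-L-1}\ge\nu(s')/2\qquad\text{for all }s,s'.$$

Also, $Gu=u-\theta G(I-P_0)u\le u+\theta g\mathbf 1$. Iterating gives $G^{L+1}u\le u+Tg\mathbf 1$. Evaluate this at a state where $u=0$, and use $u\ge0$ to obtain $\langle\nu,u\rangle/2\le Tg$. $\square$

**Lemma 8.** *Let $B$ be a nonempty proper set of states, and put $g=\max_{\pi'}\nu^{\pi'}(B)$. Suppose that $\varphi$ vanishes outside $B$ and that $(I-P^\pi)\varphi\le1$ on $B$ for some policy $\pi$. Then*

$$\frac g{1-g}\ge\frac{\langle\nu,\varphi\rangle}{2T}.$$

*Proof.* By irreducibility, $0<g<1$. Apply the average-reward optimality equation to the reward $\mathbf 1_B$ (Puterman, 1994, Section 8.4). It gives a vector $u$, normalized by $\min u=0$, such that

$$(I-P^{\pi'})u\ge\mathbf 1_B-g\mathbf 1\qquad\text{for every policy }\pi' .$$

Lemma 7 yields $\langle\nu,u\rangle\le2Tg$.

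Put $w=u-(1-g)\varphi$. Then $w\ge0$ outside $B$, and $w\ge P^\pi w$ on $B$. If $\min w<0$, the minimizers of $w$ would form a subset of $B$ that is closed for $P^\pi$. This contradicts irreducibility. Hence $(1-g)\varphi\le u$, and averaging with respect to $\nu$ proves the claim. $\square$

*Proof of Theorem 5.* Fix a policy $\pi$ and a vector $h$ with $\operatorname{sp}((I-P^\pi)h)\le1$ and $H=\operatorname{sp}(h)>0$. The vector $(I-P^\pi)h$ has mean zero under $\nu^\pi$, so $\|(I-P^\pi)h\|_\infty\le1$.

Let $a_0$ be a median of $h$ under $\nu$. Changing the signs of $h$ and $a_0$ if necessary, assume that $\max h\ge a_0+H/2$. Define

$$\gamma=\frac H{4L},\qquad a_j=a_0+j\gamma,\qquad p_j=\nu(h\ge a_j),\qquad j=1,\dots,L+1 .$$

We have $p_1\le1/2$. Since $a_{L+1}\le\max h$, we also have $p_{L+1}\ge2^{-L}$. So some $j\le L$ satisfies $p_{j+1}\ge p_j/2$. Fix such a $j$ and put

$$B=\{h\ge a_j\},\qquad g_+=\max_{\pi'}\nu^{\pi'}(B),\qquad g_-=\min_{\pi'}\nu^{\pi'}(B),\qquad X=\frac\gamma{4T}.$$

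Both $B$ and its complement are nonempty.

The function $\varphi=(h-a_j)^+$ vanishes outside $B$. It equals $h-a_j$ on $B$ and dominates $h-a_j$ everywhere. Hence $(I-P^\pi)\varphi\le1$ on $B$. Moreover, $\langle\nu,\varphi\rangle\ge\gamma p_{j+1}\ge\gamma p_j/2$. Lemma 8 gives

$$\frac{g_+}{1-g_+}\ge p_jX. \tag{3}$$

In the same way, apply Lemma 8 to the complement of $B$ and the function $(a_j-h)^+$. This function has $\nu$-mean at least $\gamma/2$, because $\nu(h\le a_0)\ge1/2$. We obtain

$$\frac{1-g_-}{g_-}\ge X. \tag{4}$$

If $g_+\le1/2$, then (3) gives $\tau\ge g_+/p_j\ge X/2$. If $g_+>1/2$, then (4) gives $\tau\ge g_+/g_-\ge X/2$. In both cases $\gamma\le8T\tau$. Since $T\le8L\kappa_0$,

$$H=4L\gamma\le32\,LT\tau\le256\,L^2\tau\kappa_0 .$$

Taking the supremum over $h$ and $\pi$ completes the proof. $\square$
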